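# The Price of Local State Information in Joint Sensing and Broadcasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the broadcast model of joint sensing and communication, the transmitter senses the states of both receivers, while each receiver knows at most its own. We ask whether the transmitter must spend rate on telling each receiver what it has sensed about the other. We consider finite alphabets and private messages.

Suppose first that the echo reveals the observation of Receiver 1. Suppose also that, under an input law optimal for Receiver 1, the observation of Receiver 2 is informative about the input, both alone and given that of Receiver 1. We show that a scaled copy of the Ozarow–Leung outer bound, anchored at the single-user point of Receiver 1, is achievable under the same distortion constraints.

We then study erasure broadcast channels with a perfect echo in which a symbol can reach either receiver alone or both. If the receivers know each other's erasures, the capacity region is a known quadrilateral. We prove that without this knowledge a segment of each slanted side remains achievable. These segments end within an alphabet-independent number of bits of the sum-rate corner. If the two erasure probabilities differ, a new converse excludes a neighborhood of the corner. The sum capacity then drops by less than one bit, but by at least a positive constant that depends only on the erasure law.

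## I. Introduction

A transmitter with a co-located radar learns about its receivers from the echo of its own signal. Ahmadipour, Kobayashi, Wigger, and Caire [1] model this by a state-dependent broadcast channel (BC) with generalized feedback. They show that sensing requirements act as input cost constraints, and they find the capacity-distortion region of physically degraded BCs. On those channels feedback does not increase rates [2]. On other channels it can [3], and general feedback codes are given in [4]–[7].

Knowledge in this model is uneven. The transmitter senses both states, but neither receiver sees the state of the other. A code that reacts to the echo therefore depends on events that its decoders have not observed. The obvious remedy is to broadcast the sensing results, at some cost in rate. We ask whether this cost is necessary.

The erasure BC of [1, Example 5] makes the question concrete. With a perfect echo, its capacity region is known if both erasure patterns are given to both receivers [8]–[10]. It then equals the intersection of the two Ozarow–Leung outer bounds [11]. Lin, Wang, and Vahid [12] showed that feedback from one receiver is enough, but their scheme gives that receiver's erasures to the other. The patterns can also be carried in packet headers, whose relative cost vanishes for long packets [10]. As noted in [1], the region is unknown when each receiver has only its own state. To our knowledge, it was not known whether the two regions differ at all.

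We find that the answer depends on the operating point. Near a single-user point, sensing results can be passed on at no cost. Near the sum-rate corner of an asymmetric erasure BC, every code pays for the missing knowledge.

Our achievability result is closest to that of Wu and Wigger [7]. They forward a description of the weaker receiver's output using the spare decoding capability of the stronger receiver. When Receiver 2 is strictly stronger, Theorem 1 below follows from their scheme by time sharing. We create a free link even when Receiver 2 is equally strong or weaker. The construction uses code trees as in [4], together with the posterior-matching principle that each input be independent of the past outputs [13]. Its erasure version adapts the superposition on retransmissions in [12] to a receiver that does not know when retransmissions occur.

Our converse combines Marton's transportation inequality [14] with the continuity of entropy in transportation distance. Polyanskiy and Wu [15] used this combination for interference channels. Here it shows that a feedback code near the corner must resemble a code without feedback.

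### A. Contributions

1. Theorem 1 shows that a scaled copy of the Ozarow–Leung bound is achievable. It assumes that the echo reveals the observation of Receiver 1 and that two mutual informations are positive. If the optimal input also has full support, Corollary 1 gives the exact slope of the region at the single-user point.
2. For erasure BCs in which all three reception patterns occur and the echo is perfect, Theorem 2 gives explicit segments of the capacity boundary under local state information.
3. For the same channels with unequal erasure probabilities, Theorem 3 gives an outer bound strictly inside the intersection of the Ozarow–Leung bounds. Corollary 2 shows that the loss in sum capacity is of constant order, uniformly over input alphabets.

We do not determine the boundary between the two segments. We also leave open whether the corner is achievable for equal erasure probabilities.

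### B. Organization

Section II treats general BCs, Section III treats the erasure BC, and Section IV concludes. The longer proofs are in the appendices.

### C. Notation

All alphabets are finite and logarithms are to base 2. The binary entropy function is $H_{\rm b}$. We write $I_P$ for mutual information under the input law $P$, and $\bar k=3-k$. For a set $B$ of times, $X_B=(X_i)_{i\in B}$. The symmetric difference of sets is denoted by $\triangle$.

## II. General Broadcast Channels

### A. System Model

We use the model of [1] with independent uniform private messages $W_1,W_2$ and no common message. The state pairs $(S_{1,i},S_{2,i})$ are i.i.d. and the channel is memoryless. The input $X_i$ is a function of $(W_1,W_2,Z^{i-1})$, where $Z$ is the echo.

We let $Y_k$ denote *everything* that Receiver $k$ observes, including whatever state information it has. This covers both the perfect and the imperfect receiver state information of [1]. We write $\mathbf Y_i=(Y_{1,i},Y_{2,i})$.

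By [1, Lemma 3], the optimal estimator of $S_k^n$ has distortion $\frac1n\sum_i\mathbb E[c_k(X_i)]$, for a bounded function $c_k$ that does not depend on the code. For a feasible $\mathsf D=(\mathsf D_1,\mathsf D_2)$, define

$$\mathcal P_{\mathsf D}=\{P:\ \mathbb E_P[c_k(X)]\le \mathsf D_k,\ k=1,2\},\qquad \mathsf C_1=\max_{P\in\mathcal P_{\mathsf D}}I_P(X;Y_1).$$

The capacity-distortion region is the closure of the set of achievable rate-distortion tuples. Let $\mathcal C(\mathsf D)$ be the set of rate pairs that it contains at distortions $\mathsf D$.

Let $\mathcal O(\mathsf D)$ be the set of nonnegative pairs satisfying

$$R_1\le I(U;Y_1),\qquad R_2\le I(X;Y_1,Y_2\mid U) \tag{1}$$

for some $P_{UX}$ with $P_X\in\mathcal P_{\mathsf D}$. This set is convex and contains $(\mathsf C_1,0)$. It is the Ozarow–Leung bound with distortion constraints. Giving $Y_1^n$ to Receiver 2 makes the channel physically degraded, so $\mathcal C(\mathsf D)\subseteq\mathcal O(\mathsf D)$ by [1, Theorem 2 and Remark 3].

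Throughout this section we assume:

**(A)** $Y_1$ is a function of $(X,Z)$.

Nothing is assumed about how well the echo describes $Y_2$.

### B. Reporting at No Cost

We want to send Receiver 2 a *report* that Receiver 1 already knows, while Receiver 1 continues to get data at its full rate.

**Definition 1.** A *$P$-strategy* of length $\ell$ consists of independent finite random variables $T,V$ and inputs

$$X_j=f_j(T,V,Y_1^{j-1}),\qquad j=1,\dots,\ell,$$

such that each $X_j$ has law $P$ and is independent of $(V,Y_1^{j-1})$. The *report rate* $\kappa(P)$ is the supremum of $\frac1\ell I(V;Y_2^\ell)$ over all $P$-strategies.

Here $T$ carries the data and $V$ carries the report.

**Proposition 1 (Inner Bound).** *Assume (A). Let $P\in\mathcal P_{\mathsf D}$ have $\kappa(P)>0$, and let $P_{UX}$ have $P_X\in\mathcal P_{\mathsf D}$. If $\theta\in[0,1]$ satisfies*

$$\theta H(Y_1\mid Y_2)\le(1-\theta)\kappa(P), \tag{2}$$

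*then $\mathcal C(\mathsf D)$ contains*

$$\big((1-\theta)I_P(X;Y_1)+\theta I(U;Y_1),\ \ \theta I(X;Y_1,Y_2\mid U)\big).$$

*Information quantities without a subscript are evaluated under $P_{UX}$.*

*Proof:* See Appendix A. ∎

Two channel uses suffice to make the report rate positive.

**Lemma 1.** *If $I_P(X;Y_2)>0$ and $I_P(X;Y_2\mid Y_1)>0$, then $\kappa(P)>0$.*

*Proof:* Compute single-letter probabilities under $P$. By the two assumptions, there are symbols $y,y'$ for which

$$g(x,y_1)=P_{Y_2|XY_1}(y|x,y_1)-P_{Y_2|Y_1}(y|y_1),\qquad h(x)=P_{Y_2|X}(y'|x)-P_{Y_2}(y')$$

satisfy $\mathbb E[g^2]>0$ and $\mathbb E[h^2]>0$. Set $g=0$ on pairs of probability zero. We have $|g|,|h|\le1$, $\mathbb E[g\mid Y_1]=0$, and $\mathbb E[h]=0$.

Let $V$ be uniform on $\{-1,1\}$. Send $X_1\sim P$, independent of $V$. Then send $X_2=x'$ with probability

$$P(x')\big(1+V\,g(X_1,Y_{1,1})\,h(x')\big). \tag{3}$$

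These numbers are nonnegative and sum to one. To match Definition 1, let $T$ consist of $X_1$ and a table containing one independent draw from (3) for each value of $(X_1,Y_{1,1},V)$. Since $\mathbb E[g\mid Y_1]=0$, the law of $X_2$ given $(V,Y_{1,1})$ is $P$. This is therefore a $P$-strategy.

Finally, $\mathbb E[g\,\mathbf 1\{Y_2=y\}]=\mathbb E[g^2]$ and $\mathbb E[h\,\mathbf 1\{Y_2=y'\}]=\mathbb E[h^2]$. Hence

$$\Pr(Y_{2,1}=y,\,Y_{2,2}=y'\mid V=v)=P_{Y_2}(y)P_{Y_2}(y')+v\,\mathbb E[g^2]\,\mathbb E[h^2].$$

This depends on $v$, so $I(V;Y_2^2)>0$. ∎

The report is written into a correlation between successive inputs. Receiver 2 can detect this correlation, whereas the outputs of Receiver 1 remain i.i.d.

### C. The Region Near the Single-User Point

**Theorem 1.** *Assume (A). Suppose that some $P^*\in\mathcal P_{\mathsf D}$ attaining $\mathsf C_1$ satisfies*

$$I_{P^*}(X;Y_2)>0,\qquad I_{P^*}(X;Y_2\mid Y_1)>0.$$

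*Then $\theta=\kappa(P^*)/(\kappa(P^*)+\log|\mathcal Y_1|)$ is positive, and*

$$(1-\theta)(\mathsf C_1,0)+\theta\,\mathcal O(\mathsf D)\ \subseteq\ \mathcal C(\mathsf D)\ \subseteq\ \mathcal O(\mathsf D).$$

*Proof:* Lemma 1 gives $\theta>0$. Since $H(Y_1\mid Y_2)\le\log|\mathcal Y_1|$, condition (2) holds with $P=P^*$ for every $P_{UX}$. Apply Proposition 1. ∎

The two regions thus have the same tangent cone at $(\mathsf C_1,0)$. Define

$$\mu=\sup_Q\frac{I_Q(X;Y_1,Y_2)}{I_Q(X;Y_1)}\in[1,\infty], \tag{4}$$

where $Q$ ranges over all input laws for which the numerator is positive.

**Corollary 1.** *In Theorem 1, suppose also that $\mathsf C_1>0$ and that $P^*$ has full support. Then*

$$\lim_{\delta\downarrow0}\frac1\delta\max\{R_2:(\mathsf C_1-\delta,R_2)\in\mathcal C(\mathsf D)\}=\mu .$$

*If the supremum in (4) is finite and attained, the maximum equals $\mu\delta$ for all sufficiently small $\delta$.*

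*Proof:* If $\mu<\infty$, every pair in (1) satisfies

$$R_2\le\mu I(X;Y_1\mid U)\le\mu(\mathsf C_1-R_1).$$

Conversely, fix $Q$ and write $P^*=\alpha Q+(1-\alpha)Q'$ with $0<\alpha<1$. With probability $\alpha$, let $U$ be a special symbol and draw $X\sim Q$. Otherwise draw $X\sim Q'$ and set $U=X$. This shows that

$$\big(\mathsf C_1-\alpha I_Q(X;Y_1),\ \alpha I_Q(X;Y_1,Y_2)\big)\in\mathcal O(\mathsf D).$$

By Theorem 1, an initial part of the segment from $(\mathsf C_1,0)$ to this point lies in $\mathcal C(\mathsf D)$. Both claims follow. ∎

Under these assumptions the distortion constraints move the single-user point, but they do not affect the slope there.

### D. Example: Independent Multiplicative States

Take $Y_k=S_kX$ and $Z=(Y_1,Y_2)$ with binary inputs and Hamming distortion, as in [1, Example 3]. Unlike there, let the states be independent Bernoulli-$q_k$ with $0<q_k<1$, and give the receivers no state information. For $\mathsf D_1,\mathsf D_2>0$, Corollary 1 applies and gives

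$$\mu=1+\frac{\log(1-q_2)}{\log(1-q_1)}.$$

To see this, let $f(\tau)$ be the information about $X\sim Q$ in a Poisson process of rate $X$ observed for time $\tau$. The indicator that a point occurs is a sufficient statistic. With $\tau_k=-\ln(1-q_k)$, the ratio in (4) is therefore $f(\tau_1+\tau_2)/f(\tau_1)$.

The increments are conditionally i.i.d. given $X$, so $f$ is concave with $f(0)=0$. The ratio is thus at most $1+\tau_2/\tau_1$. This value is approached as $Q(0)\to0$, because $f(\tau)/Q(0)\to\tau\log e$.

## III. The Erasure Broadcast Channel

### A. System Model and Benchmark

Consider [1, Example 5] with an input alphabet of size $m\ge2$, and put $L=\log m$. Receiver $k$ observes $Y_k=X$ if $S_k=0$ and an erasure otherwise. The echo component $Z_k$ equals $Y_k$ unless the return link erases it. We call the echo from Receiver $k$ *perfect* if $Z_k=Y_k$. By symmetry the costs $c_k(x)$ do not depend on $x$, so we write $\mathcal C$ for the rate region at any feasible distortions.

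The erasures at the two receivers may be correlated. Let $p_1,p_2,p_{12},p_0$ be the probabilities that a symbol reaches only Receiver 1, only Receiver 2, both, or neither. Throughout this section,

$$p_1,\ p_2,\ p_{12}>0. \tag{5}$$

Define

$$d_k=p_k+p_{12},\qquad d=1-p_0,\qquad \lambda_k=p_k/d_k<1,$$

$$N=d^2-d_1d_2=dp_1+d_2p_2=dp_2+d_1p_1 .$$

The slacks of a rate pair in the two Ozarow–Leung bounds are

$$\Delta_k=L-\frac{R_k}{d_k}-\frac{R_{\bar k}}{d},\qquad k=1,2. \tag{6}$$

With a perfect echo and both states known at both receivers, the capacity region is [8]–[10]

$$\mathcal G=\{(R_1,R_2)\ge0:\ \Delta_1\ge0,\ \Delta_2\ge0\}.$$

In particular $\mathcal C\subseteq\mathcal G$. The two slanted sides of $\mathcal G$ meet at the corner

$$R_k^*=\frac{d\,d_kp_k}{N}\,L,\qquad k=1,2,$$

which is the unique point of $\mathcal G$ with the largest sum rate.

### B. Where Local Information Suffices

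Let $J(\rho)=L-H(K_\rho)$, where $K_\rho$ equals $0$ with probability $\rho$ and is otherwise uniform on $\mathbb Z_m$. With the convention $0^0=1$, set

$$\kappa_1=d_2^2\sum_{g\ge1}(1-d_2)^{g-1}\,J\!\left(\lambda_2\Big(\frac{p_0}{1-d_2}\Big)^{g-1}\right), \tag{7}$$

$$\bar R_2=\frac{\kappa_1\,dL}{\kappa_1+p_1L+H(S_1\mid S_2)}. \tag{8}$$

**Theorem 2.** *Assume (5), and let the echo from Receiver 1 be perfect. For $0\le R_2\le\bar R_2$, the largest $R_1$ with $(R_1,R_2)\in\mathcal C$ is*

$$R_1=d_1\left(L-\frac{R_2}{d}\right).$$

*For every $m\ge2$,*

$$\bar R_2>0\qquad\text{and}\qquad \bar R_2\ge R_2^*-\frac{d^2}{N}. \tag{9}$$

*The same statements hold with the receivers exchanged.*

*Proof:* See Appendix B. ∎

On these segments the loss is exactly zero. For independent erasures of probability $1/2$, they cover about 10% of each slanted side for bits and about 60% for bytes. By (9), the covered fraction tends to one as $m\to\infty$.

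### C. Where It Does Not

**Theorem 3 (Outer Bound).** *Assume (5) and $d_2>d_1$. For a pair in $\mathcal C$, let*

$$\eta=\frac{\sqrt{d(\Delta_1+\Delta_2)}}{1-\lambda_1\lambda_2}.$$

*If $\eta<1/2$, then*

$$\Big(\frac{d_2}{d_1}-1\Big)R_1\ \le\ d_2\Delta_2+2H_{\rm b}(\eta)+2\eta L . \tag{10}$$

*This holds whether or not the echo is perfect.*

*Proof:* See Appendix C. ∎

At the corner, the right side of (10) is zero and the left side is positive. The corner is therefore not achievable.

The idea is as follows. When both slacks are small, the symbols that reach at least one receiver are nearly independent of *which* receiver they reach. The observation of Receiver 2 then contains an approximate copy of a possible observation of Receiver 1. Running the decoder of Receiver 1 on this copy helps predict the remaining symbols, so $Y_2^n$ is compressible. But a small $\Delta_2$ requires the symbols in $Y_2^n$ to be almost incompressible.

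Let $\mathsf C_\Sigma$ be the largest sum rate in $\mathcal C$.

**Corollary 2.** *Assume (5), $d_1\ne d_2$, and a perfect echo. There is a constant $c>0$, depending only on $P_{S_1S_2}$, such that for every $m\ge2$,*

$$c\ \le\ R_1^*+R_2^*-\mathsf C_\Sigma\ <\ 1 .$$

*Proof:* At the end of the segment in Theorem 2, the loss in sum rate is

$$(R_2^*-\bar R_2)\Big(1-\frac{d_1}d\Big)\le \frac{dp_2}{N}<1.$$

For the lower bound, assume without loss of generality that $d_2>d_1$. Expanding (6) gives

$$R_1^*+R_2^*-R_1-R_2=\frac{R_1^*}{L}\Delta_1+\frac{R_2^*}{L}\Delta_2 .$$

Both coefficients are positive and independent of $m$. If no $c$ existed, there would be a sequence of alphabets and achievable pairs with $\Delta_1,\Delta_2\to0$. Along this sequence $\eta\to0$ and $R_1-R_1^*\to0$. Dividing (10) by $L\ge1$ and taking the limit would give $(d_2/d_1-1)\,dd_1p_1/N\le0$, which is false. ∎

Together with (9), this shows that the unachievable part of each slanted side has a length, in bits, between two positive constants independent of $m$.

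## IV. Conclusion

Under the assumptions of Theorem 1, a transmitter can pass one receiver's observations to the other at a positive rate without slowing the first. This determines the tangent cone of the region at the single-user point. For erasure BCs satisfying (5) with a perfect echo, it gives exact boundary segments under local state information. With unequal erasure probabilities, local information nevertheless reduces the sum capacity. The loss is of the same order as the cost of a packet header.

For equal erasure probabilities the left side of (10) vanishes, and we do not know whether the corner is achievable. Another open question is the slope in Corollary 1 when the echo does not determine $Y_1$.

## Appendix A: Proof of Proposition 1

Since the region is closed and $\kappa(P)>0$, we may assume that (2) is strict. Choose a $P$-strategy with

$$\theta H(Y_1\mid Y_2)<\frac{1-\theta}{\ell}I(V;Y_2^\ell). \tag{11}$$

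Split $W_1$ into independent parts $W_1'$ and $W_1''$. All codebooks and bins below are drawn independently. We use the standard superposition, packing, and Slepian–Wolf arguments [16].

*1) First phase.* For $n_1=\lfloor\theta n\rfloor$ channel uses, send an i.i.d. superposition codeword drawn from $P_{UX}$. The cloud center carries $W_1'$ and the satellite carries $W_2$. Receiver 1 decodes $W_1'$ at any rate below $I(U;Y_1)$ per use of this phase. A decoder holding both output sequences decodes $W_1'$, and then $W_2$ at any rate below $I(X;Y_1,Y_2\mid U)$.

*2) Report.* Bin the sequences $y_1^{n_1}$ at random, at a rate slightly above $H(Y_1\mid Y_2)$. Let $M$ be the bin index of $Y_1^{n_1}$. Receiver 1 knows $M$, and by (A) so does the transmitter. Averaged over the codebook, the output pairs of the first phase are i.i.d. Hence $Y_1^{n_1}$ can be recovered from $(M,Y_2^{n_1})$ with vanishing error probability.

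*3) Second phase.* Divide the remaining time into $b=\lfloor(n-n_1)/\ell\rfloor$ blocks. Draw i.i.d. codewords $t^b(W_1'')$ and $v^b(M)$ from the laws of $T$ and $V$. In each block, run the strategy with the corresponding codeword symbols, which is possible by (A). This creates a memoryless channel from $(T,V)$ to $(Y_1^\ell,Y_2^\ell)$.

Receiver 1 knows $v^b(M)$. It decodes $W_1''$ at any rate per block below

$$I(T;Y_1^\ell\mid V)=\sum_{j=1}^\ell\Big[H(Y_{1,j}\mid V,Y_1^{j-1})-H(Y_{1,j}\mid T,V,Y_1^{j-1})\Big]=\ell\,I_P(X;Y_1).$$

The last equality follows from Definition 1 and the memorylessness of the channel.

Receiver 2 treats $T$ as noise and decodes $M$, which is possible by (11). The distribution of $M$ is irrelevant, because $M$ is independent of the second-phase codebooks. Receiver 2 then recovers $Y_1^{n_1}$ and decodes $W_2$.

*4) Distortion.* Fix $\epsilon>0$. Apply the law of large numbers to the symbols of the first phase and the blocks of the second. With probability tending to one, $\frac1n\sum_ic_k(X_i)\le\mathsf D_k+\epsilon$ for both $k$. Count a violation as an error, and fix codebooks and bins with vanishing total error probability. Since the costs are bounded, the distortions are at most $\mathsf D_k+\epsilon+o(1)$. Let $\epsilon\downarrow0$. ∎

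## Appendix B: Proof of Theorem 2

Identify the input alphabet with $\mathbb Z_m$, and let $P$ be uniform.

*1) The strategy.* Let $T_1,\dots,T_\ell,V_1,\dots,V_\ell$ be independent and uniform. Let $\nu_j$ be one plus the number of symbols that reached Receiver 1 before time $j$. Send

$$X_j=T_{\nu_j}+V_j .$$

Given $(V,S_1^{j-1})$, the observation $Y_1^{j-1}$ depends only on $T_1,\dots,T_{\nu_j-1}$. Thus $X_j$ is uniform given $(V,Y_1^{j-1})$, and this is a $P$-strategy.

*2) Its report rate.* The sequence $X^\ell$ is uniform and independent of the erasures. Hence $H(Y_2^\ell\mid S_2^\ell)=\ell d_2L$.

Condition on $S_2^\ell$, and let $i$ and $i+g$ be consecutive reception times of Receiver 2. We have $\nu_{i+g}=\nu_i$ exactly when Receiver 1 misses the symbols at times $i,\dots,i+g-1$. This has conditional probability

$$\rho_g=\lambda_2\Big(\frac{p_0}{1-d_2}\Big)^{g-1}.$$

Otherwise $T_{\nu_{i+g}}-T_{\nu_i}$ is uniform. Given also $V$ and $X_i$, the entropy of $X_{i+g}$ is therefore at most $L-J(\rho_g)$.

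The times $i$ and $i+g$ are consecutive receptions with probability $d_2^2(1-d_2)^{g-1}$. The chain rule gives

$$I(V;Y_2^\ell)=I(V;Y_2^\ell\mid S_2^\ell)\ge\sum_{g=1}^{\ell-1}(\ell-g)\,d_2^2(1-d_2)^{g-1}J(\rho_g).$$

Dividing by $\ell$ and letting $\ell\to\infty$ yields $\kappa(P)\ge\kappa_1$. Moreover $\kappa_1>0$, since $\rho_1=\lambda_2>0$.

*3) The segment.* Apply Proposition 1 with $U$ constant and $X$ uniform. Then $H(Y_1\mid Y_2)=p_1L+H(S_1\mid S_2)$. The pair $((1-\theta)d_1L,\ \theta dL)$ is thus achievable whenever $0\le\theta dL\le\bar R_2$. It has $\Delta_1=0$, so $\mathcal C\subseteq\mathcal G$ shows that its first coordinate is maximal.

*4) Distance to the corner.* Since $H(K_\rho)\le1+(1-\rho)L$, we have $J(\rho)\ge\rho L-1$. Summing the geometric series in (7) gives $\kappa_1\ge\beta L-1$, where $\beta=d_2p_2/d$. Note that $\beta+p_1=N/d$.

If $\beta L\ge1$, then (8) and $H(S_1\mid S_2)\le1$ give

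$$\bar R_2\ge\frac{(\beta L-1)\,dL}{(\beta+p_1)L}=R_2^*-\frac{d^2}{N}.$$

If $\beta L<1$, the right side is negative and the bound is immediate. ∎

## Appendix C: Proof of Theorem 3

A noisy echo can be simulated from $(Y_1,Y_2)$ with independent randomness. This randomness can be fixed without increasing the error probability. It therefore suffices to consider deterministic codes in which $X_i$ is a function of $(W_1,W_2,\mathbf Y^{i-1})$. Fix a sequence of such codes with rates $(R_1,R_2)$ and error probability $P_e\to0$. Limit points of achievable pairs are covered by continuity.

Let $A_k$ be the set of times at which Receiver $k$ gets the input. Put $A=A_1\cup A_2$ and $O=(A,X_A)$. Thus $Y_k^n$ is equivalent to $(A_k,X_{A_k})$, while $O$ records what was received but not by whom.

For laws $\sigma,\pi$ of random subsets of $\{1,\dots,n\}$, let $\mathcal W(\sigma,\pi)$ be the minimum of $\mathbb E|B\triangle B'|$ over couplings with $B\sim\sigma$ and $B'\sim\pi$. We use the following form of Marton's inequality [14]. If the membership indicators are independent under $\pi$, then

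$$\mathcal W(\sigma,\pi)\le\sqrt{\tfrac n2\,D(\sigma\|\pi)}. \tag{12}$$

The inequality holds with the divergence in nats, and hence also with it in bits.

### A. Consequences of Small Slacks

Define

$$t_k=\frac1n\sum_iH(X_i\mid Y_k^{i-1}),\qquad a_k=\frac1n\sum_iH(X_i\mid W_k,Y_k^{i-1}),\qquad u_k=\frac1n\sum_iH(X_i\mid W_k,\mathbf Y^{i-1}).$$

Then $u_k\le a_k\le t_k\le L$. The erasures at time $i$ are independent of $(W_1,W_2,\mathbf Y^{i-1})$, which determines $X_i$. The chain rule therefore gives

$$H(X_{A_k}\mid A_k)=nd_kt_k,\qquad I(W_k;Y_k^n)=nd_k(t_k-a_k), \tag{13}$$

$$I(W_{\bar k};\mathbf Y^n\mid W_k)=H(X_A\mid A_1,A_2,W_k)=nd\,u_k. \tag{14}$$

By Fano's inequality, $R_k\le d_k(t_k-a_k)+o(1)$ and $R_{\bar k}\le du_k+o(1)$. Substituting into (6) yields

$$(L-t_k)+(a_k-u_k)\le\Delta_k+o(1), \tag{15}$$

where both brackets are nonnegative. We also obtain

$$a_1\le L-R_1/d_1+o(1). \tag{16}$$

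Let $X_i'$ equal $X_i$ if $i\in A$ and an erasure otherwise. Apply the chain rule to the pairs $(Y_{k,i},X_i')$ given $W_k$, and subtract $H(A,A_k)$. This gives

$$H(X_A\mid A,A_k,W_k)=d\sum_iH(X_i\mid W_k,Y_k^{i-1},X'^{\,i-1})\le nd\,a_k .$$

The message $W_k$ is independent of $(A_1,A_2)$. Using (14) and (15), we conclude that

$$I(X_A;A_{\bar k}\mid A,A_k)\le I(X_A;A_{\bar k}\mid A,A_k,W_k)\le nd(a_k-u_k)\le nd\Delta_k+o(n). \tag{17}$$

### B. The Data Nearly Hide Who Received Them

Let $\sigma_k^O$ be the conditional law of $A_k$ given $O$, and $\pi_k^A$ its conditional law given $A$. Under $\pi_k^A$, each element of $A$ is included independently with probability $d_k/d$. Put

$$w_k=\tfrac1n\,\mathbb E\,\mathcal W(\sigma_k^O,\pi_k^A).$$

Let $\Gamma_k^A$ be the transition kernel from $A_k$ to $A_{\bar k}$ given $A$. It includes every element of $A\setminus A_k$, and it includes each element of $A_k$ independently with probability $1-\lambda_k$. It maps $\pi_k^A$ to $\pi_{\bar k}^A$.

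This kernel is a contraction. Couple two applications of it coordinate by coordinate. A coordinate on which the inputs agree stays in agreement, and one on which they disagree stays in disagreement with probability $\lambda_k$. Hence

$$\mathcal W(\sigma_k^O\Gamma_k^A,\ \pi_{\bar k}^A)\le\lambda_k\,\mathcal W(\sigma_k^O,\pi_k^A). \tag{18}$$

Next, condition on $(O,A_k)$. Apply (12) to the conditional law of $A_{\bar k}$ and the product law $\Gamma_k^A(A_k,\cdot)$. The average divergence between these laws is the left side of (17). Mixing the couplings over $A_k$ and using Jensen's inequality gives

$$\tfrac1n\,\mathbb E\,\mathcal W(\sigma_{\bar k}^O,\ \sigma_k^O\Gamma_k^A)\le\sqrt{d\Delta_k/2}+o(1). \tag{19}$$

By the triangle inequality, (18) and (19) imply

$$w_{\bar k}\le\lambda_kw_k+\sqrt{d\Delta_k/2}+o(1),\qquad k=1,2.$$

Substituting either inequality into the other yields

$$\max(w_1,w_2)\le\frac{\sqrt{d\Delta_1/2}+\sqrt{d\Delta_2/2}}{1-\lambda_1\lambda_2}+o(1)\le\eta+o(1). \tag{20}$$

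### C. Nested Copies of the Two Observations

Given $O$, draw a fresh set $F_2\sim\pi_2^A$. Form $F_1\subseteq F_2$ by keeping each element independently with probability $d_1/d_2$. Then $F_1\sim\pi_1^A$ given $O$.

For each $k$, draw $B_k$ given $(O,F_k)$ from an optimal coupling of $\pi_k^A$ and $\sigma_k^O$, using independent randomness. Put $\tilde Y_k=(B_k,X_{B_k})$. Then

$$(O,\tilde Y_k)\text{ has the same law as }(O,Y_k^n),\qquad \mathbb E|B_k\triangle F_k|=nw_k. \tag{21}$$

Write $\varphi(w)=H_{\rm b}(w)+wL$. By concavity of $H_{\rm b}$, the set $B_k\triangle F_k$ has entropy at most $nH_{\rm b}(w_k)$. Given this set, the input symbols on it have entropy at most $nw_kL$. With (13) and (21), this gives

$$\begin{aligned}nd_2t_2=H(X_{B_2}\mid B_2)&\le H(F_2\mid B_2)+H(X_{F_2}\mid F_2)+H(X_{B_2\setminus F_2}\mid B_2,F_2)\\&\le H(X_{F_2}\mid F_2)+n\varphi(w_2).\end{aligned}\tag{22}$$

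In the same way, $H(\tilde Y_1\mid F_1,X_{F_1})\le n\varphi(w_1)$. The set $F_1$ is independent of $O$ given $F_2$, and $\mathbb E|F_1|=nd_1$. Therefore

$$\begin{aligned}H(X_{F_2}\mid F_2)&=H(X_{F_2}\mid F_1,F_2)\\&\le H(X_{F_1}\mid F_1)+H(\tilde Y_1\mid F_1,X_{F_1})+H(X_{F_2\setminus F_1}\mid\tilde Y_1,F_1,F_2)\\&\le nd_1L+n\varphi(w_1)+H(X_{F_2\setminus F_1}\mid\tilde Y_1,F_1,F_2).\end{aligned}\tag{23}$$

### D. Predicting the Remaining Symbols

Let $q_i(x\mid y)=\Pr(X_i=x\mid Y_1^n=y,\ i\in A)$. For $i\in A$, define

$$\xi_i=-\log q_i(X_i\mid\tilde Y_1)\ge0 .$$

This is a function of $(O,B_1)$, and it is finite almost surely by (21).

The set $B_1$ is independent of $F_2$ given $(O,F_1)$. Hence, given $(O,F_1,B_1)$, each element of $A\setminus F_1$ belongs to $F_2$ with probability

$$\frac{d_2-d_1}{d-d_1}=\frac{d_2-d_1}{p_2}.$$

Bounding entropy by cross-entropy, we obtain

$$\begin{aligned}H(X_{F_2\setminus F_1}\mid\tilde Y_1,F_1,F_2)&\le\mathbb E\sum_{i\in F_2\setminus F_1}\xi_i\ \le\ \frac{d_2-d_1}{p_2}\,\mathbb E\sum_{i\in A}\xi_i\\&=(d_2-d_1)\sum_{i=1}^nH(X_i\mid Y_1^n,\mathcal E_i),\end{aligned}\tag{24}$$

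where $\mathcal E_i$ is the event $\{i\in A\setminus A_1\}$. The equality uses (21), the value $\Pr(\mathcal E_i)=p_2$, and the fact that $Y_1^n$ reveals $A_1$ and $X_{A_1}$.

Let $e_i\le P_e/p_2$ be the probability that Receiver 1 errs, given $\mathcal E_i$. When it does not err, $Y_1^n$ determines $(W_1,Y_1^{i-1})$. Conditioning on the error indicator thus gives

$$H(X_i\mid Y_1^n,\mathcal E_i)\le\varphi(e_i)+H(X_i\mid W_1,Y_1^{i-1},\mathcal E_i).$$

The event $\mathcal E_i$ is independent of $(X_i,W_1,Y_1^{i-1})$, so it can be dropped from the last term. Also $\varphi(e_i)\to0$ uniformly in $i$. The right side of (24) is therefore at most $n(d_2-d_1)a_1+o(n)$.

Combining this with (22) and (23) gives

$$d_2t_2\le d_1L+(d_2-d_1)a_1+\varphi(w_1)+\varphi(w_2)+o(1).$$

Now use $t_2\ge L-\Delta_2-o(1)$ from (15), together with (16) and (20). The function $\varphi$ is continuous and increasing on $[0,1/2]$. Letting $n\to\infty$ yields

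$$d_2(L-\Delta_2)\le d_1L+(d_2-d_1)\Big(L-\frac{R_1}{d_1}\Big)+2\varphi(\eta),$$

which rearranges to (10). ∎
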